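# Almost Sure Convergence for Policy Gradient in Continuous Time: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic policy turns a deterministic control system into a random process with small jumps. The policy gradient method of Munos (2006) rests on the theorem that such a process converges almost surely to the solution of its mean differential equation as the time-step vanishes. The usual proofs of results of this kind treat the noise and the drift separately, one by a concentration inequality and the other by Gronwall's lemma.

We prove the theorem by a single moment computation. Once a small constant is added to the squared error, its relative change over one step is small, and the average growth rate has a bound that does not depend on the constant. Raising this quantity to the power $\sqrt N$, where $N$ is the number of steps, gives a summable tail bound. The proof uses only the inequality $e^y\le 1+y+y^2$ for $|y|\le1$, Markov's inequality and the Borel–Cantelli lemma. We then deduce the convergence of the policy gradient estimates for a finite control space.

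**Keywords:** policy gradient, reinforcement learning, almost sure convergence, fluid limit, differential equation method

## 1. Introduction and Statement of the Problem

Let $(x_t)_{0\le t\le T}$ be the trajectory in $\mathbb R^d$, issued from a given point $x_0$, of

$$\frac{dx_t}{dt}=f(x_t). \tag{1}$$

For an integer $N\ge1$, put $\Delta=T/N$ and $t_n=n\Delta$. We compare this trajectory with the random sequence

$$X_0=x_0,\qquad X_{n+1}=X_n+f^\Delta(X_n,U_n),\qquad 0\le n<N, \tag{2}$$

where $f^\Delta$ is measurable and $U_0,\dots,U_{N-1}$ are independent. The dependence of $X_n$ and $U_n$ on $N$ is left implicit. Theorem 3 of Munos (2006) asserts that $X_N\to x_T$ almost surely when the jumps have size $O(\Delta)$ and mean $f(x)\Delta+o(\Delta)$. Our aim is a short proof of this theorem from first principles.

**Why not a fixed moment?** Nothing is assumed about the joint law of the processes for different $N$, so we must show that the probabilities $\mathbb P(\|X_N-x_T\|\ge\varepsilon)$ are summable. No fixed moment of the error achieves this. For example, take $T=1$, $f=0$, $x_0=0$, and

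$$X_{n+1}=X_n+\Big(U_n+\frac1{\log(N+1)}\Big)\Delta,$$

where the $U_n$ are fair random signs. For each $q\ge1$, Jensen's inequality gives $\mathbb E|X_N|^q\ge(\log(N+1))^{-q}$, which is not summable. We therefore let the order of the moment grow with $N$.

**Earlier proofs.** Munos (2006, Appendix B) proceeds in three stages: a recursion for the mean squared error, another for the mean error, and a martingale concentration inequality. (The last stage needs a correction, since jumps centered at their unconditional means are in general not martingale differences.)

The theorem also belongs to the theory of fluid limits (Kurtz, 1970; Wormald, 1995; Benaïm and Weibull, 2003; Darling and Norris, 2008). The simplest argument we know there that gives summable bounds is that of Warnke (2019). It extracts a martingale by the Doob decomposition, controls each coordinate over the whole horizon by the maximal Azuma–Hoeffding inequality, and then applies a discrete Gronwall lemma. The elementary proofs of Armbruster (2016) and Kara and Martins (2023), written for continuous-time chains, give mean-square convergence and a tail bound of order $1/N$ respectively. Neither suffices for almost sure convergence.

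Closer in spirit to our proof are the recursions for moment generating functions of Harvey et al. (2019) and Liu et al. (2024). The former treat a contractive scalar recursion. The latter average the generating function over a sphere, rescale the process at each time, and invoke a norm concentration lemma.

**The idea of the proof.** We follow the single positive quantity

$$W_n=\eta^2+\|X_n-x_{t_n}\|^2 ,$$

with $\eta>0$ fixed. Each step multiplies it by a factor $1+O(\Delta)$. If $f$ is $L$-Lipschitz, this factor has conditional mean at most $1+2L\Delta+o(\Delta)$, *whatever the value of $\eta$*. So $W_N$ should not much exceed $\eta^2e^{2LT}$, and $\eta$ is at our disposal. Estimating $\mathbb E[W_N^p]$ with $p=\sqrt N$ makes this precise.

There is no martingale to extract, no maximal inequality or stopping time, no reduction to coordinates and no rescaling. One Taylor bound takes the place of the concentration inequality, and a product of $N$ equal factors takes the place of Gronwall's lemma.

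The test function is borrowed. High powers of $\eta^2+\|\cdot\|^2$ are used with Itô's formula in the theory of small-noise diffusions (Dembo and Zeitouni, 1998, Lemma 5.6.18), and a similarly regularized logarithm of the distance is used for deterministic flows by Crippa and De Lellis (2008). The Taylor bound is the usual one behind Chernoff estimates. Our contribution is the observation that, in discrete time, these devices give the whole theorem in a few lines.

**Outline of the paper.** Subsection 2.1 states the theorem and contains its entire proof. The rest of the paper is not needed for that proof. Subsection 2.2 records an explicit bound given by the same computation, and Section 3 applies it to the policy gradient. The details of these complements are in the Appendices.

## 2. Convergence of the Discretized Process

Norms are Euclidean (Frobenius for matrices) and a prime denotes transposition. The symbols $O(\cdot)$ and $o(\cdot)$ stand for deterministic bounds as $N\to\infty$, uniform in the step $n$, the state and the noise.

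### 2.1 The General Convergence Result

**Theorem 1** (Munos, 2006, Theorem 3) *Let $f$ be $L$-Lipschitz, and assume that*

$$\mathbb E[f^\Delta(x,U_n)]=f(x)\Delta+o(\Delta),\qquad f^\Delta(x,u)=O(\Delta). \tag{3}$$

*Then, for every $\varepsilon>0$ and all sufficiently large $N$,*

$$\mathbb P(\|X_N-x_T\|\ge\varepsilon)\le e^{-\sqrt N}.$$

*Consequently $X_N\to x_T$ almost surely, whatever the joint law of the processes for different $N$.*

The original statement takes $f$ of class $\mathcal C^2$ with bounded derivatives, which implies the Lipschitz condition.

**Proof** Let $\xi_n=X_n-x_{t_n}$ and $D_n=\xi_{n+1}-\xi_n$, and write $\mathbb E_n$ for expectation given $U_0,\dots,U_{n-1}$. By (1), $x_{t_{n+1}}-x_{t_n}=f(x_{t_n})\Delta+o(\Delta)$. Since $U_n$ is independent of the past, (3) gives

$$D_n=O(\Delta),\qquad \|\mathbb E_nD_n\|\le L\|\xi_n\|\Delta+o(\Delta). \tag{4}$$

Fix $\varepsilon>0$, and set $\eta=\varepsilon e^{-LT-1}$ and $W_n=\eta^2+\|\xi_n\|^2$. Expanding the square,

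$$W_{n+1}=W_n(1+R_n),\qquad R_n=\frac{2\xi_n'D_n+\|D_n\|^2}{\eta^2+\|\xi_n\|^2}. \tag{5}$$

The denominator is at least as large as each of $\eta^2$, $2\eta\|\xi_n\|$ and $\|\xi_n\|^2$. Hence, by (4),

$$R_n=O(\Delta),\qquad \mathbb E_nR_n\le 2L\Delta+o(\Delta).$$

Take $p=\sqrt N$, so that $pR_n=o(1)$ and $pR_n^2=o(\Delta)$. For large $N$ and all $n<N$ we have $|pR_n|\le1$, hence $(1+R_n)^p\le e^{pR_n}\le1+pR_n+p^2R_n^2$, and

$$\mathbb E_n[(1+R_n)^p]\le1+p\big(2L\Delta+o(\Delta)\big)\le e^{p(2LT+1)/N}.$$

By (5), each step therefore multiplies $\mathbb E[W_n^p]$ by at most $e^{p(2LT+1)/N}$. Since $W_0=\eta^2$, Markov's inequality yields

$$\mathbb P(\|\xi_N\|\ge\varepsilon)\le\frac{\mathbb E[W_N^p]}{\varepsilon^{2p}}\le\Big(\frac{\eta^2e^{2LT+1}}{\varepsilon^2}\Big)^p=e^{-\sqrt N}. \tag{6}$$

This is summable in $N$. The Borel–Cantelli lemma, applied with $\varepsilon=1,\frac12,\frac13,\dots$, gives the almost sure convergence. ■

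**Remark 2** *The uniformity in $x$ of the term $o(\Delta)$ in (3) is also used in the original proof, and pointwise consistency would not suffice. Take $d=T=1$, $f=0$ and $x_0=0$. Let $f^\Delta$ equal $\sqrt2\Delta^2$ at $0$, $\Delta$ on $\sqrt2\Delta^2+\mathbb Q$, and $0$ elsewhere. These cosets are disjoint for distinct $N$, so $f^\Delta(x)=o(\Delta)$ for each $x$. Yet $X_N=\sqrt2\Delta^2+(N-1)\Delta\to1$.*

**Remark 3** *The rates in Remark 4 of Munos (2006) also follow from (5). Suppose that the consistency error in (3) is $O(\Delta^2)$, so that the same is true in (4). Choosing $\eta^2=\Delta$ gives $\mathbb E_nR_n\le O(\Delta)$, hence $\mathbb E\|\xi_n\|^2\le\mathbb EW_n=O(\Delta)$. If $f$ has bounded second derivatives, Taylor's formula then gives $\mathbb E\xi_{n+1}=(I+\Delta\nabla f(x_{t_n}))\mathbb E\xi_n+O(\Delta^2)$, so $\mathbb E\xi_N=O(\Delta)$.*

### 2.2 An Explicit Bound Along the Trajectory

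The proof uses the process only through (4). Taking $p$ proportional to $N$ gives an exponential bound of the same form as that of Warnke (2019), with no dependence on the dimension. The constants are checked in Appendix A.

**Proposition 4** *Let $(\xi_n)_{0\le n\le N}$ be an adapted process in a Euclidean space, with $\xi_0=0$ and increments $D_n$, and let $\mathbb E_n$ denote conditional expectation at step $n$. Let $a\ge0$, $b>0$, $\varepsilon>0$ and $\eta=\varepsilon e^{-a-1}$. Assume that for each $n<N$, on the event $\{\|\xi_n\|<\varepsilon\}$,*

$$\|D_n\|\le\frac bN,\qquad\|\mathbb E_nD_n\|\le\frac{a\|\xi_n\|+\eta/2}{N}. \tag{7}$$

*Then*

$$\mathbb P\Big(\max_{n\le N}\|\xi_n\|\ge\varepsilon\Big)\le\exp\Big(1-\frac{N\eta^2}{10b^2}\Big).$$

*In particular, if adapted processes indexed by $N$ start at $0$ and satisfy (4) on the events $\{\|\xi_n\|<1\}$, then $\max_n\|\xi_n\|\to0$ almost surely.*

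## 3. Convergence of the Policy Gradient Estimates

We now recover the conclusions of Propositions 5–8 and 10 of Munos (2006), to whom the estimates below are due.

The control space $U$ is finite, and the controlled dynamics is $dx_t/dt=f(x_t,u_t)$. Each $f(\cdot,u)$ is $\mathcal C^2$ with a bounded first derivative, so all controlled trajectories from $x_0$ stay in a fixed ball up to time $T$. The policy $\pi_\alpha(u|t,x)$ is positive. It and its derivatives of order at most two in $(\alpha,x)$ are continuous in $(\alpha,t,x)$. The reward $r$ is $\mathcal C^1$.

Let $(x_t)$ follow the averaged field $f_\alpha(t,x)=\sum_u\pi_\alpha(u|t,x)f(x,u)$, and let $V(\alpha)=r(x_T)$. Differentiating in $\alpha$ shows that $z_t=\nabla_\alpha x_t$ satisfies

$$\frac{dz_t}{dt}=\nabla_\alpha f_\alpha(t,x_t)+\nabla_xf_\alpha(t,x_t)z_t,\qquad z_0=0,$$

and that $\nabla_\alpha V(\alpha)=\nabla r(x_T)z_T$.

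### 3.1 The State and the State Gradient

At step $n$, the agent draws $u_n\sim\pi_\alpha(\cdot|t_n,X_n)$ and holds it for a time $\Delta$, reaching $X_{n+1}$. The observed velocity is

$$v_n:=\frac{X_{n+1}-X_n}{\Delta}=f(X_n,u_n)+O(\Delta). \tag{8}$$

Let $l_{\alpha,n}$ and $l_{x,n}$ be the column gradients of $\log\pi_\alpha(u_n|t_n,x)$ in $\alpha$ and in $x$, evaluated at $x=X_n$. Define $Z_0=0$ and

$$Z_{n+1}=Z_n+(G_n+H_nZ_n)\Delta, \tag{9}$$

where $G_n=f(X_n,u_n)l_{\alpha,n}'$ and $H_n=f(X_n,u_n)l_{x,n}'+\nabla_xf(X_n,u_n)$.

**Proposition 5** *Almost surely, $(X_N,Z_N)\to(x_T,z_T)$ and $\nabla r(X_N)Z_N\to\nabla_\alpha V(\alpha)$.*

**Proof** The pair $y_t=(x_t,z_t)$ follows the field

$$F(t,x,z)=\big(f_\alpha,\ \nabla_\alpha f_\alpha+\nabla_xf_\alpha\,z\big),$$

which is continuous, and Lipschitz in $(x,z)$ on bounded sets uniformly in $t$. In particular, $y_{t_{n+1}}-y_{t_n}=F(t_n,y_{t_n})\Delta+o(\Delta)$.

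Let $Y_n=(X_n,Z_n)$ and $\xi_n=Y_n-y_{t_n}$. Averaging over $u_n$ gives $\mathbb E_nG_n=\nabla_\alpha f_\alpha(t_n,X_n)$ and $\mathbb E_nH_n=\nabla_xf_\alpha(t_n,X_n)$. On $\{\|\xi_n\|<1\}$, the point $Y_n$ lies in a fixed bounded set. By (8) and (9), its increment is then $O(\Delta)$, with conditional mean $F(t_n,Y_n)\Delta+O(\Delta^2)$. Thus (4) holds on this event and Proposition 4 applies. The second claim follows because $\nabla r$ is continuous. ■

### 3.2 The Model-Free Estimate

An agent that does not know $f$ replaces $f(X_n,u_n)$ in (9) by $v_n$, and $A_n:=\nabla_xf(X_n,u_n)$ by an estimate $\widehat A_n$. Call the resulting sequence $\widehat Z_n$.

The least-squares estimate uses a window length $c\ge1$ and the steps

$$S_n=\{k\ge0:\ n-c\le k\le n,\ u_k=u_n\}.$$

Let $M_k=(X_k+X_{k+1})/2$, and let $\nu_n$ be the smallest eigenvalue of the empirical covariance matrix of $(M_k)_{k\in S_n}$. When $\nu_n>0$, the estimate $\widehat A_n$ is the slope of the affine least-squares fit of $v_k$ on $M_k$ over $S_n$. The next result is proved in Appendix B.

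**Proposition 6** *(i) When $\nu_n>0$, the least-squares estimate satisfies $\sqrt{\nu_n}\,\|\widehat A_n-A_n\|=O(c^2\Delta^2)$.*

*(ii) For any estimates $\widehat A_n$, we have $\nabla r(X_N)\widehat Z_N\to\nabla_\alpha V(\alpha)$ almost surely on the event where $\Delta\sum_{n<N}\|\widehat A_n-A_n\|\to0$.*

In particular, the model-free estimate converges when $c$ is fixed and $1/\nu_n=o(\Delta^{-4})$, which is condition (23) of Munos (2006). One may also exempt $o(N)$ steps, such as the first few, by setting $\widehat A_n=0$ there, and one may let $c$ grow provided $c^4\Delta^4/\nu_n=o(1)$. As in the original paper, nondegeneracy is a hypothesis, and we do not establish it for any particular system.

## 4. Conclusion

The almost sure convergence of a consistent discretization follows from one high moment of the regularized squared error, estimated one step at a time. The same computation gives a dimension-free exponential bound and covers the policy gradient estimates for finite control spaces. The Gaussian policies of Munos (2006, Subsection 3.5) can have unbounded jumps. They then fall outside the hypotheses of Theorem 1 and would need a separate analysis.

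## Appendix A. Proof of Proposition 4

Freeze the process at the first step where $\|\xi_n\|\ge\varepsilon$. This multiplies $D_n$ by the indicator of $\{\max_{k\le n}\|\xi_k\|<\varepsilon\}$, which is known at step $n$. The frozen process thus satisfies (7) everywhere, and it suffices to bound $\mathbb P(\|\xi_N\|\ge\varepsilon)$ for that process.

Put $p=N\eta^2/(10b^2)$ and $s=b/(N\eta)$. We may assume that $\eta\le b$, since $\|\xi_N\|\le b$. We may also assume that $p\ge1$, since the bound is trivial otherwise. Then

$$s\le ps=\frac{\eta}{10b}\le\frac1{10},\qquad ps^2=\frac1{10N}.$$

With $W_n$ and $R_n$ as in (5), condition (7) gives

$$|R_n|\le s+s^2\le2s,\qquad\mathbb E_nR_n\le\frac{2a+1/2}{N}+s^2.$$

Hence $|pR_n|\le1$. As $s^2+4ps^2\le5ps^2=1/(2N)$, we obtain

$$\mathbb E_n[(1+R_n)^p]\le1+p\Big(\frac{2a+1/2}N+s^2+4ps^2\Big)\le e^{p(2a+1)/N}.$$

As in (6), it follows that $\mathbb P(\|\xi_N\|\ge\varepsilon)\le(\eta^2e^{2a+1}/\varepsilon^2)^p=e^{-p}$.

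For the last assertion, fix $\varepsilon\le1$. For large $N$, (4) implies (7) with $a=LT$ and a constant $b$. The resulting bounds are summable, and the Borel–Cantelli lemma applies. ■

## Appendix B. Proof of Proposition 6

### B.1 The Least-Squares Error

Let $k\in S_n$. By Taylor's formula, both $v_k$ and $f(M_k,u_n)$ equal

$$f(X_k,u_n)+\frac\Delta2\nabla_xf(X_k,u_n)f(X_k,u_n)+O(\Delta^2).$$

Since $M_k-X_n=O(c\Delta)$, a further expansion gives

$$v_k=f(X_n,u_n)+A_n(M_k-X_n)+\rho_k,\qquad\rho_k=O(c^2\Delta^2).$$

The fit is linear in the responses and exact on affine data, so $\widehat A_n-A_n$ is the slope fitted to $(\rho_k)$. Let $\overline M$ be the mean of the $M_k$ over $S_n$. The sequence $(\widehat A_n-A_n)(M_k-\overline M)$ is then the orthogonal projection of $(\rho_k)$ onto the sequences of the form $B(M_k-\overline M)$, with $B$ a $d\times d$ matrix. Therefore

$$\nu_n\|\widehat A_n-A_n\|^2\le\frac1{|S_n|}\sum_{k\in S_n}\|(\widehat A_n-A_n)(M_k-\overline M)\|^2\le\frac1{|S_n|}\sum_{k\in S_n}\|\rho_k\|^2=O(c^4\Delta^4).$$

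### B.2 The Effect on the Gradient

The states remain in a fixed ball, so $l_{\alpha,n}$, $l_{x,n}$, $G_n$ and $H_n$ are bounded in norm by a constant $K$. From (9),

$$1+\|Z_{n+1}\|\le(1+K\Delta)(1+\|Z_n\|),$$

so $\|Z_n\|\le e^{KT}$. Let $\widehat G_n=v_nl_{\alpha,n}'$ and $\widehat H_n=v_nl_{x,n}'+\widehat A_n$ be the coefficients used by the agent. By (8),

$$\gamma_n:=\Delta\big(\|\widehat G_n-G_n\|+\|\widehat H_n-H_n\|\big)\le\Delta\|\widehat A_n-A_n\|+O(\Delta^2).$$

Thus $\Gamma:=\sum_{n<N}\gamma_n\to0$ on the event in (ii). Subtracting the two recursions gives

$$\|\widehat Z_{n+1}-Z_{n+1}\|\le(1+K\Delta+\gamma_n)\|\widehat Z_n-Z_n\|+\gamma_ne^{KT}.$$

Iterating, $\|\widehat Z_N-Z_N\|\le\Gamma e^{2KT+\Gamma}\to0$ on that event, and Proposition 5 completes the proof. ■
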